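# POINTWISE IDENTIFICATION OF THE STEP RESPONSE IN GAUSSIAN NOISE: EXACT RATES AND AN ITERATED LOGARITHM AT THE LAST MEASUREMENT

Claude

*Autonomous unpublished manuscript*

The step response of a linear system of order at most $r$, with unknown poles in the closed left half-plane, is measured at $n$ equally spaced points of the unit interval in white Gaussian noise of known variance. The minimax mean square error at the sampling point next to a fixed $x\in(0,1]$ is found, up to constants depending on $x$, for all $r\ge 6$ and all large $n$. A fixed small error requires a number of measurements of order $r^2$ inside the interval, but of order $r^2\log\log r$ at its end. For nondecreasing orders $r_n$, necessary and sufficient conditions for strong pointwise convergence, uniformly over the systems, are also given.

## 1. INTRODUCTION

A standard experiment in control engineering is to apply a unit step to a linear system and to record its output $g$ with errors,

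$$(1)\qquad Y_i=g(i/n)+Z_i,\qquad i=1,\dots,n.$$

When the poles are known, $g(x)$ can be estimated by linear least squares. For systems of unknown order, Georgiev [3] proposed a nearest neighbor algorithm and proved that it converges with probability 1 at every continuity point. That result concerns one fixed system and does not say how many measurements a system of order $r$ requires. Local averaging cannot answer this question, since already a second order system may oscillate arbitrarily fast.

We answer it for white Gaussian noise of known variance. The poles are only assumed to lie in the closed left half-plane. They may be multiple or arbitrarily close to each other, and the gain is unrestricted. Let the order $r=r_n$ be nondecreasing. An estimate that converges at the sampling point next to $x$, uniformly over these systems, exists if and only if the following condition holds.

| | in mean square | with probability 1 |
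|---|---|---|
| $0<x<1$ | $r^2/n\to0$ | $r^2\log\log n/n\to0$ |
| $x=1$ | $r^2\log\log n/n\to0$ | $r^2\log n/n\to0$ |

In the last column the experiments for different $n$ are independent, and the system may change with $n$. With known poles, $r^2/n\to0$ suffices for mean square convergence at $x=1$. The iterated logarithm there is therefore the price of not knowing them.

Section 2 gives two algorithms and shows that their rates cannot be improved. Section 3 applies them to step responses and treats the case when no bound on the order is given.

## 2. THE ALGORITHMS AND THEIR CONVERGENCE

Let $\mathcal S_r$ be the set of real solutions of homogeneous linear differential equations with constant coefficients, of order at most $r$, whose characteristic roots have nonpositive real parts. In (1), let $g\in\mathcal S_r$ and let the $Z_i$ be independent $N(0,\sigma^2)$ variables, with $\sigma$ known.

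Because of aliasing, only values at sampling points can be identified. For fixed $x\in(0,1]$ we therefore put $i_n=\lceil nx\rceil$, $x_n=i_n/n$ and

$$R_n(r,x)=\inf_{g_n}\sup_{g\in\mathcal S_r}\mathbf E\,(g_n-g(x_n))^2 .$$

The estimates $g_n$ may be randomized. The letters $C,c$ denote positive constants, which may change from line to line and depend at most on $x$.

**Algorithm A ($x<1$).** Let $m=\min(i_n,n+1-i_n)$. From the $2m-1$ nearest neighbors of $x_n$ form the symmetric matrix

$$\mathbf M(Y)=\Big(\tfrac12(Y_{i_n+k-l}+Y_{i_n-k+l})\Big)_{k,l=1}^m ,$$

with eigenvalues $t_1,\dots,t_m$. For a threshold $\lambda\ge1$ put

$$(2)\qquad g_n=\frac1m\sum_{k=1}^m \operatorname{sign}(t_k)\,\big(|t_k|-\lambda\sigma\sqrt m\big)_+ .$$

**Notation for $x=1$.** We count time backwards and put $f_s=g(1-s/n)$, $s\ge0$. A polynomial $G(z)=\sum G_kz^k$ acts on sequences by

$$(Gv)_s=\sum_kG_kv_{s+k},\qquad \langle G,v\rangle=(Gv)_0 .$$

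If $g\in\mathcal S_r$, then $Pf=0$ for a polynomial $P$ of degree $r$ without zeros in the open unit disc. Its zeros are the numbers $e^{-\alpha/n}$, where $\alpha$ runs over the characteristic roots.

Norms and integrals over the unit circle refer to the normalized measure. Put

$$\omega(G,t)=\|G(e^{it}\cdot)-G\|_1,\qquad [G]=\int_0^\pi\omega(G,t)\,t^{-3/2}dt .$$

Then $[GH]\le\|G\|_\infty[H]+\|H\|_\infty[G]$.

For $j\ge0$ let $w_j$ equal 1 at $2^j$, vanish outside $(2^{j-1},2^{j+1})$, and be linear in between. Thus $\sum_jw_j(s)=1$ for $s\ge1$. The $j$th local spectrum of a sequence $v$ is

$$v^{[j]}(\zeta)=\sum_sw_j(s)v_s\zeta^{-s},\qquad|\zeta|=1 .$$

We also write $W_j(\zeta)=\sum_sw_j(s)\zeta^s$ and $\Delta_jG=W_j*G$.

A *record* of $v$ is a finite initial segment of $v$ plus standard complex white Gaussian noise. Let $R$ be a polynomial of degree at most $p$ with $\|R\|_\infty\le1$. To *filter* a record by $R$, we apply $R$, losing the last $p$ entries. The matrix $\mathbf R$ of this operation is a contraction, and we add independent Gaussian noise with covariance $I-\mathbf R\mathbf R^*$. The result is a record of $Rv$.

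**Algorithm B ($x=1$).** Let $m$ be the largest power of 2 not exceeding $n/40$, and put $2^J=4m$ and $\varepsilon=r^2/m$. We assume $\varepsilon\le\varepsilon_0$, a small absolute constant. Choose $L\ge\varepsilon^{-1}\log m$ and put

$$\tau=L^{-10},\qquad \lambda=C_2\sqrt{\log L},\qquad j_0=\min\{J,\lceil\log_2\tau^{-10}\rceil\}.$$

Define two compact convex sets of polynomials,

$$\mathcal Q=\{Q:\ \deg Q\le2m,\ \|Q\|_\infty\le1,\ |1-Q(0)|\le C_1\varepsilon,\ [Q]\le C_1\sqrt\varepsilon\},$$

$$\mathcal H=\{H:\ \deg H\le33m,\ \|H\|_\infty\le1,\ H(0)=0,\ [H]\le\log m\}.$$

The absolute constants $C_1,C_2$ are fixed in the proofs.

*Step 0.* Choose units so that $10\sigma^2=1$, and add independent imaginary $N(0,\sigma^2)$ noise to the data. Generate independent standard complex white noises $N_1,\dots,N_5$ with average $\bar N$. Adding $N_a-\bar N$, $a=1,\dots,5$, to the data gives five independent records of $f$.

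*Step 1.* With $y$ the first record, let $\hat Q$ minimize $\max_{H\in\mathcal H}|\langle HQ,y\rangle|$ over $Q\in\mathcal Q$. Filter the next three records by $\hat Q$ and label them modulo 3.

*Step 2.* For $j=J,J-1,\dots,j_0+1$ do the following.

1. Compute the $j$th local spectrum $U_j$ of record $j \bmod 3$. Then delete from this record all entries with $s>2^{j-1}$.
2. Divide the circle into $\lfloor\tau^32^j\rfloor$ equal arcs and mark those on which $\sup|U_j|>2\lambda2^{j/2}$. Let $E_j$ be the union of the marked arcs and their neighbors.
3. Take the outer function, positive at 0, whose modulus is $\tau$ on $E_j$ and 1 elsewhere. Let $R_j$ be its Fejér mean of degree $p_j=\lfloor\tau^22^j\rfloor$, and filter the three records by $R_j$.

A record used at stage $j$ is next needed for $s<2^{j-2}$. Since $\sum_{l\le j}p_l\le2\tau^22^j$, enough entries remain.

*Step 3.* Let $S=\hat Q\prod_jR_j$ and $\Lambda G=G(0)+\sum_{j\le j_0}\Delta_jG$. With $y$ the fifth record, put

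$$(3)\qquad g_n=\min_{Q\in\mathcal Q}\max_{Q'\in\mathcal Q}\ \operatorname{Re}\big\{\langle1-S,y\rangle+\langle\Lambda(1-QQ'),Sy\rangle\big\}.$$

Steps 1 and 3 are convex problems. Step 1 reduces the unrestricted amplitude of the signal. Step 2 moves from old data to new and suppresses every band in which the spectrum exceeds a low threshold. Its false alarms accumulate over about $\log n$ scales, which is where the iterated logarithm enters. Step 3 treats the remaining scales.

Estimation of solutions of an unknown equation by data-driven filters, and the use of products of such filters, go back to Nemirovski [8] and to Juditsky and Nemirovski [6]. Harchaoui, Juditsky, Nemirovski and Ostrovskii [4] obtained a pointwise bound of order $\sigma^2(r^3+r^2\log n)/n$ at interior points. Ostrovskii [9] found the averaged squared error up to logarithmic factors. His Christoffel function filter is the starting point of our Lemma 1. For one-sided filters, the Fourier $\ell_1$ bound in [9] grows from order $r$ to order $r^2$, a loss that we avoid by using the seminorm $[\,\cdot\,]$.

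Deterministic endpoint and extrapolation inequalities for exponential sums were proved by Erdélyi [2] and Zhang [12]. Procedure (2) is a matrix analogue of the thresholding estimate of Collier, Comminges and Tsybakov [1] for the sum of a sparse vector, and (4) below has the form of their rate.

**Theorem 1.** *Let $x\in(0,1]$, $n\ge n_0(x)$ and $r\ge6$. Up to factors depending only on $x$,*

$$(4)\qquad R_n(r,x)\asymp\sigma^2\min\Big\{1,\ \frac{r^2}n\log\Big(e+\frac n{r^2}\Big)\Big\}\qquad\text{if }x<1,$$

$$(5)\qquad R_n(r,1)\asymp\sigma^2\min\Big\{1,\ \frac{r^2}n\log\Big(e+\frac{n\log n}{r^2}\Big)\Big\}.$$

**Theorem 2.** *Let $r_n\ge6$ be nondecreasing. Estimates satisfying*

$$(6)\qquad\sum_n\ \sup_{g\in\mathcal S_{r_n}}\mathbf P\{|g_n-g(x_n)|>\delta\}<\infty\qquad\text{for all }\delta>0$$

*exist for $x<1$ if and only if $r_n^2\log\log n/n\to0$. They exist for $x=1$ if and only if $r_n^2\log n/n\to0$.*

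Suppose the experiments for different $n$ are independent. By the Borel–Cantelli lemmas, (6) then means that $g_n-g^{(n)}(x_n)\to0$ with probability 1 for every sequence $g^{(n)}\in\mathcal S_{r_n}$.

We first bound the errors of the two algorithms, then construct the lower bounds, and finally deduce the theorems. Standard facts about Fejér and Jackson means, outer functions and Bernstein's inequality can be found in [13].

### Interior points

**Proposition 1.** *For $g\in\mathcal S_r$ and $p\ge2$, the estimate (2) satisfies*

$$\big(\mathbf E|g_n-g(x_n)|^p\big)^{1/p}\le C\sigma\Big(\frac{\lambda r}{\sqrt m}+\sqrt p\,e^{-c\lambda^2}+\frac p{\sqrt m}\Big).$$

*Proof.* Let $\sigma=1$ and $a=\lambda\sqrt m$, and denote (2) by $\phi(Y)$. Then $\phi(Y)=Y_{i_n}-m^{-1}\operatorname{tr}\chi(\mathbf M(Y))$, where $\chi$ is the truncation to $[-a,a]$.

The translates of $g$ span a space of dimension at most $r$, so $\mathbf M(Y)-\mathbf M(Z)$ has rank at most $2r$. By interlacing, the eigenvalue counting functions of the two matrices differ by at most $2r$. Since $\chi$ has total variation $2a$,

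$$|\phi(Y)-g(x_n)-\phi(Z)|\le4ra/m=4\lambda r/\sqrt m .$$

The function $\phi$ is odd and Lipschitz. We use the Gaussian inequality [10]

$$(7)\qquad\|F(Z)-\mathbf EF(Z)\|_{L^p}\le C\sqrt p\ \big\||\nabla F(Z)|\big\|_{L^p},\qquad p\ge2 .$$

Let $\Pi$ be the spectral projection of $\mathbf M(Z)$ on $\{|t|>a\}$. Almost everywhere, the derivative of $\phi$ in a direction $v$ is $m^{-1}\operatorname{tr}(\Pi\mathbf M(v))$. Since $\|\mathbf M(v)\|_{HS}\le\sqrt m|v|$, we get

$$|\nabla\phi|\le\sqrt{\operatorname{rank}\Pi/m}\le 2h/m,\qquad\text{where } h^2=\operatorname{tr}\,(|\mathbf M(Z)|-a/2)_+^2 .$$

Here $h$ is the Hilbert–Schmidt distance from $\mathbf M(Z)$ to the operator norm ball of radius $a/2$. It is therefore $\sqrt m$-Lipschitz in $Z$.

The matrix $\mathbf M(Z)$ is a sum of fewer than $2m$ matrices of norm at most 1 with independent standard normal coefficients. Wick's formula gives $\mathbf E\operatorname{tr}\mathbf M(Z)^{2k}\le m(2k-1)!!\,(2m)^k$, and so

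$$\mathbf E\operatorname{tr}\exp\big(\mathbf M(Z)^2/8m\big)\le\sqrt2\,m .$$

Hence $\mathbf Eh^2\le Cm^2e^{-c\lambda^2}$, and (7) gives $\|h\|_{L^p}\le Cme^{-c\lambda^2}+C\sqrt{pm}$. Applying (7) to $\phi(Z)$, which has mean zero, completes the proof. $\square$

### The last measurement

**Lemma 1.** *Let $P$ have degree $r$ and no zeros in the open unit disc, and let $\varepsilon=r^2/m\le\varepsilon_0$.*

*(a) There is a multiple $A$ of $P$, of degree at most $m$, such that*

$$\|A\|_\infty\le1,\qquad \|1-|A|^2\|_1\le r/m,\qquad \omega(A,t)\le C\sqrt{\varepsilon t}\quad(0<t\le\pi).$$

*(b) For a suitable absolute constant $C_1$, the set $\mathcal Q$ contains a multiple $Q^\circ$ of $P$.*

*Proof.* Let $e_1,\dots,e_{m+1-r}$ be an orthonormal basis of the multiples of $P$ of degree at most $m$. As in [9], put $T=(m+1)^{-1}\sum|e_i|^2$ on the circle. Completing the basis shows that $0\le T\le1$ and $\int(1-T)\le r/m$.

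By the Fejér–Riesz theorem applied to $T/|P|^2$, we have $T=|A|^2$. Here $A$ is a multiple of $P$ of degree at most $m$, has no zeros in the open disc, and satisfies $A(0)>0$. Hence

$$A(z)=\exp\Big(-\int\frac{\zeta+z}{\zeta-z}\,u(\zeta)\Big),\qquad u=-\log|A|\ge0 .$$

Consider the components $I$ of $\{T<1/2\}$ that contain a point with $T\le1/4$. Their arc lengths satisfy $|I|\ge1/(4m)$, by Bernstein's inequality, and $\sum|I|\le4\pi r/m$. There are thus at most $Cr$ of them. Outside these arcs $u\le C(1-T)$, so the integral of $u$ there is at most $Cr/m$.

Let $\zeta_I$ be an endpoint of $I$ and $\rho=1-|I|$. For $|w|\ge1$ we have $|\rho\zeta_I-w|\ge\frac{1+\rho}2|\zeta_I-w|$, as in [11]. Applying this to every zero of $A$, we obtain

$$-\log|A(\rho\zeta_I)|\le\tfrac12\log2+m|I|\le Cm|I| .$$

The Poisson kernel of the point $\rho\zeta_I$ is at least $c/|I|$ on $I$. With $M_I=m|I|^2$, this gives

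$$(8)\qquad\int_Iu\le CM_I,\qquad\sum_I\sqrt{M_I}\le C\sqrt\varepsilon,\qquad\sum_IM_I\le C\varepsilon .$$

Splitting $u$ between the arcs and their complement, write $A=A_0\prod_IA_I$. Each factor is bounded by 1 in the disc.

For analytic $G$ let $\mu(G,y)=\|G'((1-y)\,\cdot)\|_1$. This quantity is nonincreasing in $y$, and it is subadditive over products of functions bounded by 1. Comparing $G$ with $G((1-t)\,\cdot)$ gives

$$(9)\qquad\omega(G,t)\le3\int_0^{\min(t,1)}\mu(G,y)\,dy,\qquad[G]\le6\int_0^1\mu(G,y)\,y^{-1/2}dy .$$

For a polynomial $G$ of degree at most $2m$, monotonicity of the integral means of the reversed polynomial gives

$$(10)\qquad\mu(G,0)\le C\mu(G,2/m).$$

Let $z=(1-y)e^{i\theta}\zeta_I$ and $\delta=|z-\zeta_I|$, so that $\delta\asymp y+|\theta|$. We always have $|A_I'(z)|\le1/y$. If $\delta\ge2|I|$, then also $|A_I'(z)|\le CM_I/\delta^2$, by (8). For $y\ge1/m$ it follows that

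$$\mu(A_I,y)\le C|I|/y+C\sqrt{M_I/y}\le C\sqrt{M_I/y}.$$

Differentiating the integral that defines $A_0$ gives $\mu(A_0,y)\le Cr/(my)$. Hence $\mu(A,y)\le C\sqrt{\varepsilon/y}$ for $y\ge1/m$, and by (10) for all $y$. Now (9) proves (a).

For (b) we introduce the damping factors

$$D_I(z)=\frac{\zeta_I-z}{(1+M_I)\zeta_I-z},\qquad D=\prod_ID_I .$$

They satisfy

$$|D_I|\le\min\Big\{1,\frac{2\delta}{\delta+M_I}\Big\},\qquad|D_I'|\le\frac{4M_I}{(\delta+M_I)^2},\qquad\|D_I'\|_1\le1 .$$

Thus $|(A_ID_I)'|\le CM_I/(\delta(\delta+M_I))$ when $\delta\ge2|I|$, and $|(A_ID_I)'|\le1/y$ everywhere. Therefore

$$\int_{1/m}^1\mu(A_ID_I,y)\,y^{-1/2}dy\le C|I|\sqrt m+C\int_0^\infty\frac{M_I\,d\delta}{\sqrt\delta\,(\delta+M_I)}\le C\sqrt{M_I}.$$

By (8) and the bound for $A_0$, the same integral for $AD$ is at most $C\sqrt\varepsilon$.

Let $\tilde D$ be the Jackson mean of $D$ of degree at most $m$. It is bounded by 1, it has $\tilde D(0)=D(0)$, and $\|D-\tilde D\|_1\le C\|D'\|_1/m\le Cr/m$. Put $Q^\circ=A\tilde D$. Cauchy's formula gives $\mu(Q^\circ-AD,y)\le Cr/(my)$, so

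$$\int_{1/m}^1\mu(Q^\circ,y)\,y^{-1/2}dy\le C\sqrt\varepsilon .$$

By (10), the range $y<1/m$ changes only the constant. Hence $[Q^\circ]\le C\sqrt\varepsilon$ by (9). Finally, $Q^\circ(0)=\exp(-\int u)\prod_I(1+M_I)^{-1}\ge1-C\varepsilon$. $\square$

We need two facts about local spectra. Summation by parts gives

$$|W_j(e^{it})|\le C2^j(1+2^j|t|)^{-2},\qquad |t|\le\pi .$$

Since $\int W_j=0$ and $\sum_j2^{j/2}|W_j(e^{it})|\le C|t|^{-3/2}$, we have $\sum_j2^{j/2}\|\Delta_jG\|_1\le C[G]$. Define the excess of $v$ over a level $a$ by

$$X_j(v,a)=\int\big(|v^{[j]}|-a2^{j/2}\big)_+ .$$

With $\Delta_{-1}=0$ we have $\langle\Delta_jG,v\rangle=\int v^{[j]}(\Delta_{j-1}+\Delta_j+\Delta_{j+1})G$. Hence, for any set $\mathcal J$ of indices,

$$(11)\qquad\sum_{j\in\mathcal J}|\langle\Delta_jG,v\rangle|\le Ca[G]+C\|G\|_\infty\sum_{j\in\mathcal J}X_j(v,a).$$

Next, let $\xi$ be a centered Gaussian sequence with covariance at most the identity. For any arc $I$ of length at most $2^{-j}$,

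$$(12)\qquad\mathbf P\Big\{\sup_I|\xi^{[j]}|>a2^{j/2}\Big\}\le2e^{-ca^2},\qquad\mathbf EX_j(\xi,a)\le C2^{j/2}e^{-ca^2}.$$

Indeed, $\xi^{[j]}(\zeta)$ has variance at most $2^{j+1}$, which gives the second bound. For the first, $\xi^{[j]}$ is reproduced by convolution with the conjugate of $W_{j-1}+W_j+W_{j+1}$. Thus $\sup_I|\xi^{[j]}|\le\int\kappa|\xi^{[j]}|$ for a fixed $\kappa\ge0$ with $\int\kappa\le C$. Jensen's inequality then gives $\mathbf E\exp(c2^{-j}\sup_I|\xi^{[j]}|^2)\le2$.

We fix $C_2$ so that $\lambda\ge1$ and $e^{-c\lambda^2}\le\tau^6$, with $c\le1$ taken from (12).

**Proposition 2.** *Let $\varepsilon\le\varepsilon_0$ and $L\ge\varepsilon^{-1}\log m$. For $g\in\mathcal S_r$, the estimate (3) satisfies*

$$\mathbf P\big\{|g_n-g(1)|>C\sigma\sqrt{\varepsilon\log L}\big\}\le CL^{-5}.$$

*Proof.* We follow the steps of the algorithm, using $J\le CL$ and $\varepsilon\ge1/L$.

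*Step 1.* Let $\xi$ be the noise of the first record, extended by zeros. By (12), outside an event of probability $Cme^{-cL^2}\le CL^{-5}$, we have $X_j(\xi,L)=0$ for all $j\le J+4$. Then (11) gives $|\langle HQ,\xi\rangle|\le CL^2$ for all $H\in\mathcal H$ and $Q\in\mathcal Q$.

Put $d=\hat Qf$. Since $Q^\circ f=0$, comparing $\hat Q$ with $Q^\circ$ yields

$$(13)\qquad\max_{H\in\mathcal H}|\langle H,d\rangle|\le CL^2 .$$

From now on we condition on a first record for which (13) holds.

Fix $j\le J+2$. Then $\|d^{[j]}\|_1=\langle G,d\rangle$ for some $G=W_j*\psi$ with $|\psi|\le1$. Let $\tilde A$ be the Fejér mean of $A$ of degree $\lfloor2^{j-1}\rfloor$. By Lemma 1(a),

$$\|A-\tilde A\|_1\le C\sqrt{\varepsilon2^{-j}},\qquad\|1-A\overline{\tilde A}\|_1\le C\sqrt{\varepsilon2^{-j}} .$$

Put $H=G(1-A\overline{\tilde A})$ on the circle. The function $G\overline{\tilde A}$ contains only positive powers of $\zeta$. Hence $H$ is a polynomial of degree at most $33m$ with $H(0)=0$, and $G-H$ is a multiple of $P$. As $Pd=0$, we get $\langle G,d\rangle=\langle H,d\rangle$.

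Moreover $\|H\|_\infty\le C$, and Bernstein's inequality for $G$ gives

$$\omega(H,t)\le C\,\omega(A,t)+C\min(1,2^jt)\sqrt{\varepsilon2^{-j}}\le C\sqrt t .$$

Together with $\omega(H,t)\le Cmt$, this gives $[H]\le C\log m$. So $H/C\in\mathcal H$, and (13) yields $\|d^{[j]}\|_1\le CL^2$.

Let $\nu=\sum_{j\le J+2}d^{[j]}$. Then $d_s=\int w^s\nu(w)$ for $1\le s\le16m$. For $j\le J$ and any polynomial $R$ of degree at most $m$, we thus have

$$(14)\qquad(Rd)^{[j]}(\zeta)=\int W_j(w/\zeta)R(w)\nu(w),\qquad\|\nu\|_1\le CL^3,$$

where the integral is taken over $w$.

*Step 2.* Write $R_{>j}=\prod_{l>j}R_l$ and $R_{\le j}=\prod_{j_0<l\le j}R_l$, and put $V_j=(R_{>j}d)^{[j]}$.

Given everything examined before stage $j$, the three records are independent records of $R_{>j}d$. This follows by induction: the examined entries are deleted, the remaining ones are independent of them, and filtering restores white noise. Conditionally, therefore, $U_j=V_j+\xi^{[j]}$, with $V_j$ fixed and $\xi$ white.

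An arc is marked only if $|V_j|$ or $|\xi^{[j]}|$ exceeds $\lambda2^{j/2}$ somewhere on it. By (12), the second event has probability at most $C\tau^{-3}\tau^6$. By (14), the suprema of $|V_j|$ over all the arcs add up to at most $C2^j\|\nu\|_1$. So the first event occurs on arcs of total measure at most $C\tau^{-3}2^{-j/2}\|\nu\|_1\le C\tau^2L^3$.

Hence the normalized measure of $E_j$ satisfies $\mathbf E|E_j|\le C\tau^2L^3$. Since $R_j(0)=\tau^{|E_j|}$,

$$(15)\qquad\mathbf E\sum_j\big(1-R_j(0)\big)\le C\tau L^4=CL^{-6}.$$

Next we bound the excess of the final signal $Sf=R_{\le j}R_{>j}d$. The polynomial $R_{\le j}$ is bounded by 1 and has degree at most $2\tau^22^j$. Thus

$$|R_{\le j}(e^{it}\zeta)-R_{\le j}(\zeta)|\le2\tau\sqrt{2^j|t|},$$

and (14) gives

$$\|(Sf)^{[j]}-R_{\le j}V_j\|_1\le C\tau\|\nu\|_1,\qquad\|V_j\|_1\le C\|\nu\|_1 .$$

The Fejér kernel of degree $p_j$ has mass at most $C\tau$ beyond one arc length. Hence $|R_{\le j}|\le|R_j|\le C\tau$ on the marked arcs. At a point $\zeta$ of an unmarked arc, $|V_j(\zeta)|>3\lambda2^{j/2}$ forces $|\xi^{[j]}(\zeta)|>\lambda2^{j/2}$, which has conditional probability at most $2\tau^6$.

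Together these bounds give $\mathbf EX_j(Sf,3\lambda)\le C\tau\|\nu\|_1$. Therefore

$$(16)\qquad\mathbf E\sum_{j_0<j\le J}X_j(Sf,3\lambda)\le CL^{-6}.$$

*Step 3.* Now let $\xi$ be the noise of the fifth record. It is independent of $S$, and $\|S\|_\infty\le1$. By (12),

$$(17)\qquad\mathbf E\sum_{j\le j_0}X_j(S\xi,\lambda)\le C2^{j_0/2}\tau^6\le C\tau .$$

By Markov's inequality, outside an event of probability $CL^{-5}$, the three sums in (15)–(17) are at most $\varepsilon$. In that case $\|1-S\|_2^2\le2\operatorname{Re}(1-S(0))\le C\varepsilon$. Outside another event of probability $CL^{-5}$, we also have

$$|\langle1-S,\xi\rangle|\le C\lambda\sqrt\varepsilon,\qquad |(S\xi)_0|\le\lambda .$$

Let $Q,Q'\in\mathcal Q$, with one of them equal to $Q^\circ$, and put $G=1-QQ'$. Then $f_0=\langle1-S,f\rangle+\langle G,Sf\rangle$. So the expression in braces in (3) differs from $f_0$ by

$$\langle1-S,\xi\rangle+G(0)(S\xi)_0+\sum_{j\le j_0}\langle\Delta_jG,S\xi\rangle-\sum_{j_0<j\le J}\langle\Delta_jG,Sf\rangle .$$

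Here $\|G\|_\infty\le2$, $|G(0)|\le C\varepsilon$ and $[G]\le C\sqrt\varepsilon$. By (11), the difference is at most $C\lambda\sqrt\varepsilon$ in modulus, uniformly in the other polynomial.

Taking $Q=Q^\circ$ in (3) gives $g_n\le f_0+C\lambda\sqrt\varepsilon$. Taking $Q'=Q^\circ$ gives $g_n\ge f_0-C\lambda\sqrt\varepsilon$. $\square$

### Lower bounds

Let $\sigma=1$. We use the second moment method [5]. Suppose that a random $g\in\mathcal S_r$ and an independent copy $\tilde g$ satisfy

$$g(x_n)=h>0,\qquad B=\mathbf E\exp\sum_{i=1}^ng(i/n)\tilde g(i/n)<\infty,$$

with $h$ nonrandom. Then $B$ is the second moment of the likelihood ratio of the mixture against $g=0$. Apply the Cauchy–Schwarz inequality to the event $\{|g_n|\ge h/2\}$. Either its probability under the mixture is at most $1/2$, or its probability under $g=0$ is at least $1/(4B)$. In both cases,

$$(18)\qquad\sup_{g\in\mathcal S_r}\mathbf P\{|g_n-g(x_n)|\ge h/2\}\ge\frac1{4B}.$$

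**Proposition 3.** *Let $6\le r\le\sqrt n$, $\eta=r^2/n$, $\lambda>0$ and $n\ge n_0(x)$. In each of the following cases there is a random $g\in\mathcal S_r$ with $g(0)=0$, $h\asymp\lambda\sqrt\eta$, and the stated bound on $B$.*

*(a) For any $x\in(0,1]$,*

$$\log B\le C\lambda^2\eta\,e^{C\lambda^2}.$$

*(b) For $x=1$ and integers $K,\Gamma\ge2$ with $8K\Gamma^K\le r$,*

$$\log B\le C\lambda^2\eta\,\big(K^{-1}e^{C\lambda^2}+e^{CK^2\lambda^2/\Gamma}\big).$$

*Proof.* Put $\Phi_N(\theta)=N(1+N|\theta|)^{-2}$. A *stratified sample* of size $q$ consists of independent points, one uniform in each of $q$ equal parts of $[0,\pi/2]$. For independent stratified samples of sizes $q\le N$ and $q'$, and for $t\ge0$,

$$(19)\qquad\log\mathbf E\exp\Big(t\sum_{l,l'}\Phi_N(\theta_l-\tilde\theta_{l'})\Big)\le Ct\,qq'\,e^{CtN}.$$

To see this, condition on the first sample. The function $\psi=\sum_l\Phi_N(\theta_l-\cdot)$ is at most $CN$ and has integral at most $2q$. Now use $e^{t\psi}\le1+t\psi e^{CtN}$ and the independence of the $\tilde\theta_{l'}$.

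For $x<1$, take a stratified sample of size $q=\lfloor r/6\rfloor$ and put

$$g(t)=\lambda n^{-1/2}\,t(1-t)\sum_{l\le q}\cos\big(\theta_ln(t-x_n)\big).$$

Two summations by parts give

$$\sum_ig(i/n)\tilde g(i/n)\le C\lambda^2n^{-1}\sum_{l,l'}\Phi_n(\theta_l-\tilde\theta_{l'}).$$

Now (19) proves (a) for $x<1$.

For $x=1$, let $k\le\sqrt n$ be even and $N=n/k^2$. With the Chebyshev polynomial $T_k$ put

$$(20)\qquad b(s)=\Big(\frac{1-T_k(1-2s/n)}{2s/N}\Big)^2 .$$

This is a polynomial of degree $2k-2$, with $b(0)=1$ and a double zero at $s=n$. For complex $s$ within distance $2N$ of $[0,n]$ we have $|T_k(1-2s/n)|\le C$. The maximum principle and Cauchy's estimates give

$$(21)\qquad|b^{(l)}(s)|\le CN^{-l}(1+s/N)^{-2},\qquad0\le s\le n,\quad l=0,1,2 .$$

We divide the order equally among $K$ scales, taking $K=1$ in case (a). For $i=1,\dots,K$ put

$$k_i=2\Gamma^{i-1},\qquad N_i=n/k_i^2,\qquad a_i=\lambda N_i^{-1/2},\qquad q_i=\Big\lfloor\frac r{K(4k_i-2)}\Big\rfloor .$$

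Then $1\le q_i\le N_i$ and $a_iq_i\asymp\lambda\sqrt\eta/K$. Let $b_i$ be the polynomial (20) with $k=k_i$. With independent stratified samples $(\theta_{il})_{l\le q_i}$, define

$$g(1-s/n)=\sum_{i\le K}a_ib_i(s)\sum_{l\le q_i}\cos\theta_{il}s .$$

Each function $b_i(s)\cos\theta_{il}s$ solves an equation of order $4k_i-2$ with imaginary roots. Hence $g\in\mathcal S_r$, $g(0)=0$, and $h=\sum a_iq_i\asymp\lambda\sqrt\eta$.

The product $b_ib_{i'}$ satisfies (21) with $N=\min(N_i,N_{i'})$. Extend it evenly, and by zero beyond $\pm n$. Its values at the integers have absolute sum at most $CN$, and its second differences have absolute sum at most $C/N$. Thus, for $\theta,\tilde\theta\in[0,\pi/2]$,

$$\sum_{s=0}^{n-1}b_i(s)b_{i'}(s)\cos\theta s\,\cos\tilde\theta s\le\tfrac12+C\Phi_N(\theta-\tilde\theta).$$

Consequently,

$$B\le e^{h^2/2}\,\mathbf E\exp\sum_{i,i'}\Xi_{ii'},\qquad \Xi_{ii'}=Ca_ia_{i'}\sum_{l,l'}\Phi_{\min(N_i,N_{i'})}(\theta_{il}-\tilde\theta_{i'l'}).$$

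Apply Hölder's inequality, with exponent 2 for the sum of the diagonal terms and exponent $2K^2$ for each other term.

The diagonal terms are independent, and $a_i^2N_i=\lambda^2$. By (19), they contribute at most $CK^{-1}\lambda^2\eta\,e^{C\lambda^2}$ to $\log B$.

For $i\ne i'$ we have $a_ia_{i'}\min(N_i,N_{i'})\le\lambda^2/\Gamma$. By (19), these terms together contribute at most $C\lambda^2\eta\,e^{CK^2\lambda^2/\Gamma}$. They are absent if $K=1$.

Since $h^2\le C\lambda^2\eta$, both bounds follow. $\square$

### Proofs of the theorems

*Proof of Theorem 1.* The estimate $Y_{i_n}$ has risk $\sigma^2$. The rest of the upper bound in (4) is Proposition 1 with $p=2$ and $\lambda^2=C\log(e+n/r^2)$.

For the upper bound in (5) we may assume $\varepsilon\le\varepsilon_0$. Take $L=\varepsilon^{-1}\log m$ and project (3) onto $[Y_n-\sigma L,Y_n+\sigma L]$. By Proposition 2, the error is at most $C\sigma\sqrt{\varepsilon\log L}$ outside an event of probability $CL^{-5}$. On that event it is at most $\sigma L+|Z_n|$, which adds at most $C\sigma^2/L\le C\sigma^2\varepsilon$ to the risk.

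Since $R_n$ is nondecreasing in $r$, it suffices to prove the lower bounds for $r\le\sqrt n$. Proposition 3(a) with $\lambda^2=c\log(e/\eta)$ gives $B\le C$. By (18),

$$R_n(r,x)\ge c\sigma^2\eta\log(e/\eta).$$

This proves (4). It also proves (5) when $\eta\le1/\log n$.

If $\eta>1/\log n$, use Proposition 3(b) with

$$K=\lfloor\sqrt{\log n}\rfloor,\qquad\Gamma=\lceil\log^2n\rceil,\qquad\lambda^2=\min\{1/\eta,\ c\log K\}.$$

For large $n$ we have $8K\Gamma^K\le r$ and $B\le C$. Hence $R_n(r,1)\ge c\sigma^2\min\{1,\eta\log\log n\}$, which is (5) in this range. $\square$

*Proof of Theorem 2.* We begin with sufficiency. For $x<1$, take $p=\log n$ and $\lambda^2=C\log\log n$ in Proposition 1. The bound tends to zero, so by Markov's inequality the terms of (6) are eventually below $n^{-2}$. For $x=1$, take $L=n\log n$ in Proposition 2.

For necessity, let $x<1$ and suppose that $r_{n'}^2\log\log n'\ge\gamma n'$ for some $\gamma>0$ and infinitely many $n'$. For $n'\le n\le2n'$, apply Proposition 3(a) with $r=\lfloor(\gamma n'/\log\log n')^{1/2}\rfloor$ and $\lambda^2=c\log\log n$. Then $h\ge c\sqrt\gamma$ and $\log B\le C\gamma\sqrt{\log n}$.

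Now let $x=1$ and suppose that $r_{n'}^2\log n'\ge\gamma n'$ infinitely often. For $n'\le n\le2n'$, take the single polynomial $g(1-s/n)=\lambda N^{-1/2}b(s)$ from (20). Choose $k\le r_{n'}/2$ of order $(\gamma n/\log n)^{1/2}$, and $\lambda^2=c\log n$. Then $h\ge c\sqrt\gamma$, and (21) gives $\log B\le C\lambda^2$.

In both cases $B\le\sqrt n$ for large $n'$. By (18), for some fixed $\delta>0$, the terms of (6) with $n'\le n\le2n'$ are at least $1/(4\sqrt n)$. The series therefore diverges. $\square$

## 3. APPLICATIONS TO LINEAR DYNAMICAL SYSTEMS

Consider a system at rest with a strictly proper rational transfer function of order at most $r$, whose poles have nonpositive real parts. Its step response belongs to $\mathcal S_{r+1}$. Its response to $\sin\omega t$, including the transient, belongs to $\mathcal S_{r+2}$. The upper bounds of Section 2 thus apply to both experiments.

Conversely, every function in our lower bounds lies in $\mathcal S_r$ and vanishes at 0. It is therefore the step response of a system of order at most $r$, with weight function $g'$. Hence Theorems 1 and 2 hold unchanged for the class of step responses. They also hold for asymptotically stable systems alone: multiply these functions by $e^{-\beta t}$ and let $\beta\downarrow0$ for each $n$.

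In particular, let the required mean square error be a sufficiently small fixed fraction of $\sigma^2$. The number of measurements needed is then of order $r^2$ at an interior point, and of order $r^2\log\log r$ at the last one.

If the poles are known and $r\le c\sqrt n$, one can apply the filter $1-Q^\circ$ of Lemma 1 to the data. This estimates $g(1)$ without bias, with variance at most $\sigma^2\|1-Q^\circ\|_2^2\le C\sigma^2r^2/n$. The factor $\log\log r$ is then absent.

Finally, the rate (5) is attained in probability without any prior bound on the order.

**Corollary.** *There is an estimate, depending on $n$ and $\sigma$ but not on $r$, such that for all $r\le c\sqrt n$ and $g\in\mathcal S_r$,*

$$|g_n-g(1)|^2\le C\sigma^2\,\frac{r^2}n\log\Big(e+\frac{n\log n}{r^2}\Big)$$

*with probability at least $1-C(\log n)^{-5}$.*

*Proof.* We use Lepski's device [7]. Run Algorithm B for each order $r'=1,2,4,\dots$ with $r'^2\le\varepsilon_0m$, taking $L=m\log m/r'^2$. Surround each estimate by the interval given by Proposition 2. Find the least $r'$ for which the intervals of all orders at least $r'$ have a common point, and return such a point.

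The failure probabilities $CL^{-5}$ add up to at most $C(\log n)^{-5}$. Outside these failures, all intervals with $r'\ge r$ contain $g(1)$. The returned point then lies in the first of them, whose length gives the bound. $\square$

Gaussian noise of known variance is used in both algorithms, and other noise laws are not treated here. Nor have we determined the transition between (4) and (5) when $x$ tends to 1 with $n$.
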